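\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\tr}{tr}

\title[The least Fisher information]{\bf The least Fisher information of the submatrices of a random orthogonal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $U$ be an $n\times n$ random orthogonal matrix with an arbitrary law. We ask how close all the $p\times q$ submatrices of $\sqrt n\,U$ can be to a matrix of independent standard normals. If $n-p-q\to\infty$ and $pq\ge2$, we prove that the least possible Fisher information of the worst submatrix is
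$$\frac{pq(pq+p+q-3)}{4n(n-p-q)}(1+o(1)).$$
Haar measure gives the same expression with $+3$ in place of $-3$, so in this range it is asymptotically optimal exactly when $pq\to\infty$. It is also asymptotically optimal for the Kullback-Leibler divergence when $p,q\to\infty$ and $p+q\le n$. Finally, the condition $pq=o(n)$ is necessary for the Gaussian approximation of all submatrices under every law on the orthogonal group, even in total variation.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma_n$ be Haar distributed on the orthogonal group $O(n)$, let $Z_n$ be its $p\times q$ upper-left corner, and let $G_n$ be a $p\times q$ matrix of independent standard normals. The integers $q\le p$ may depend on $n$. How large they can be while $\sqrt nZ_n$ stays close to $G_n$ is a classical question. Diaconis and Freedman \cite{DF} treat one column, Diaconis, Eaton and Lauritzen \cite{DEL} treat growing blocks, and Jiang \cite{J} finds the threshold $p=q=o(\sqrt n)$ for square blocks. For general shapes, the total variation distance tends to zero when $pq=o(n)$, by Jiang and Ma \cite{JM} and Stewart \cite{St}. This order is shown to be sharp in \cite{JM}, which also covers the Kullback-Leibler divergence. A recent nonasymptotic entropy bound for the unitary group appears in \cite{Zh}.

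Chen, Ma, Xie and Yao \cite{CMXY} show that the Fisher information has the same threshold. They also find its size, which is $p^2q(q+1)/(4n^2)$ to first order when $p\to\infty$ and $p=o(n)$.

These results rely on the explicit density of $Z_n$, and they do not say whether the error is due to Haar measure or to orthogonality itself. One prescribed corner of an orthogonal matrix can be made nearly Gaussian even with $p$ and $q$ proportional to $n$ (Remark \ref{one}). Haar measure, however, serves all submatrices at once. We ask whether another law on $O(n)$ can do this better, and whether the quantity computed in \cite{CMXY} is the least possible.

We use the normalization of \cite{CMXY}. For probabilities $\mu,\nu$ with densities $f,g$,
$$I(\mu|\nu)=\int|\nabla\sqrt{f/g}|^2g\,dx,\qquad \KL(\mu|\nu)=\int f\log\frac fg\,dx,$$
with the value $+\infty$ if the density $f$ or the required weak gradient does not exist. Also $\TV(\mu|\nu)=\sup_E|\mu(E)-\nu(E)|$. Write $\gamma=\cL(G_n)$. The Pinsker inequality and the logarithmic Sobolev inequality \cite{Gr} give
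\begin{equation}\label{lsi}
2\TV(\mu|\gamma)^2\le \KL(\mu|\gamma)\le 2I(\mu|\gamma).
\end{equation}
Define
$$I^*(n,p,q)=\inf_U\ \max_{|A|=p,\,|B|=q} I\big(\cL(\sqrt n\,U_{A,B})\,|\,\gamma\big),$$
where $U$ ranges over all random elements of $O(n)$ and $U_{A,B}$ is the submatrix with rows $A$ and columns $B$. Define $\KL^*$ and $\TV^*$ in the same way. Replacing the maximum by the average over $(A,B)$ does not change these numbers, as we shall see.

\begin{thm}\label{main1}
Let $1\le q\le p$ and $m:=n-p-q\ge0$. Then
\begin{equation}\label{exact}
I^*(n,p,q)\ge\frac{pq(p-1)(q-1)}{4n(m+2)}.
\end{equation}
If $m\to\infty$ and $pq\ge2$, then
\begin{align}
I^*(n,p,q)&=\frac{pq(pq+p+q-3)}{4nm}(1+o(1)),\label{opt}\\
I(\cL(\sqrt nZ_n)|\gamma)&=\frac{pq(pq+p+q+3)}{4nm}(1+o(1)),\label{haar}
\end{align}
and the ratio of the two tends to $1$ if and only if $pq\to\infty$.
\end{thm}

Thus the value found in \cite{CMXY} is asymptotically the minimum over all laws on $O(n)$. Haar measure remains optimal for blocks of proportional size with $m\to\infty$, where the information is of order at least $n^2$. For blocks of bounded size it is beaten by a constant factor, for instance $5/11$ when $p=q=2$. Formula \eqref{haar} agrees with \cite{CMXY} when $p\to\infty$ and $p=o(n)$. For bounded $p$ it corrects the constant stated there.

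\begin{thm}\label{main2}
Let $2\le q\le p$ and $p+q\le n$, and put
$$K=\frac12\sum_{k=0}^{p-1}\sum_{l=0}^{q-1}\log\Big(1+\frac{kl}{n(n-k-l)}\Big).$$
There is an absolute constant $C$ such that
$$K\le \KL^*(n,p,q)\le \KL(\cL(\sqrt nZ_n)|\gamma)\le\Big(1+\frac{C\log q}{q}\Big)K.$$
\end{thm}

\begin{thm}\label{main3}
Let $1\le q\le p\le n$ and $n\to\infty$. Each of $I^*$, $\KL^*$ and $\TV^*$ tends to zero if and only if $pq=o(n)$. If $pq/n\to\infty$, then $\TV^*\to1$.
\end{thm}

We have not found this extremal problem in the literature. The closest results we know for other laws are those of Farrell \cite{Fa} and Anderson and Farrell \cite{AF}. They show that random submatrices of proportional size of Fourier and Hadamard matrices have the same limiting singular value distribution as in the Haar case. Our lower bounds assume nothing about the size of the entries, and they reach the scale $pq\asymp n$.

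The main idea is that an entry of an orthogonal matrix can be predicted from the rest of a block with a mean square error that does not depend on the matrix. The predictor is the central completion of a contraction, from Parrott \cite{Pa} and Davis, Kahan and Weinberger \cite{DKW}. The passage from prediction to entropy follows the proof of Burg's theorem by Choi and Cover \cite{CC}.

The proof of Theorem \ref{main1} has four steps.
\begin{enumerate}
\item[({\bf 1}).] The prediction identity, which gives \eqref{exact} by a Cram\'er-Rao argument.
\item[({\bf 2}).] The exact Fisher information under Haar measure.
\item[({\bf 3}).] Sharper lower bounds for bounded $q$, obtained by revealing one row at a time.
\item[({\bf 4}).] The construction of an asymptotically optimal law for bounded $p$ and $q$.
\end{enumerate}
Theorems \ref{main2} and \ref{main3} are proved in Section 3. Throughout, $x'$ is the transpose of $x$, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $g$ is the density of $\gamma$.

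\section{Proof of Theorem \ref{main1}}

Call $U$ \emph{exchangeable} if its law is invariant under permutations of the rows and under permutations of the columns. Any $U$ becomes exchangeable after independent uniform permutations of its rows and columns. The three divergences are convex and $\gamma$ is permutation invariant, so the divergence of the new corner is at most the average divergence of the old submatrices. It therefore suffices to minimize over exchangeable matrices and to look at their corners.

Let $U$ be exchangeable, and let $X$ be the $p\times q$ corner of $\sqrt n\,U$. Then $\E X_{ij}^2=1$. Suppose that $X$ has density $f$ and finite Fisher information, and let $\rho=\nabla\log(f/g)(X)$ be its \emph{relative score}. By exchangeability,
$$\theta(p,q):=\frac4{pq}I(\cL(X)|\gamma)=\E\rho_{ij}^2\qquad\text{for all }i,j.$$
The density $f$ is compactly supported and belongs to $W^{1,1}$. Integration by parts along lines gives
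\begin{equation}\label{ibp}
\E[\rho_{ij}\phi(X)]=\E[X_{ij}\phi(X)-\partial_{ij}\phi(X)]
\end{equation}
whenever $\phi$ is measurable and affine in $x_{ij}$, with $\phi(X)\in L^2$ and $\partial_{ij}\phi(X)\in L^1$. In particular,
\begin{equation}\label{abs}
\E(X_{ij}-\rho_{ij})^2=1+\theta(p,q).
\end{equation}
The relative score of a marginal is the conditional expectation of the corresponding coordinates of $\rho$. Hence $\theta$ is nondecreasing in both arguments.

\subsection{The prediction identity}

\begin{lem}\label{pred}
Let $\begin{pmatrix}W&B\\A&D\end{pmatrix}\in O(n)$, where $W$ is $k\times l$ and $\|W\|<1$. Then
$$\big|D+AW'(\Id-WW')^{-1}B\big|^2=n-k-l.$$
\end{lem}

\begin{proof}
Orthogonality gives $BB'=\Id-WW'$, $AW'=-DB'$ and $D'D=\Id-B'B$. The matrix in the statement is therefore $D(\Id-P)$, where $P=B'(BB')^{-1}B$ is an orthogonal projection of rank $k$ in $\R^{n-l}$. Since $B(\Id-P)=0$, we have $(\Id-P)D'D(\Id-P)=\Id-P$. Now take the trace.
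\end{proof}

Write the $i\times j$ corner of $x\in\R^{p\times q}$ as $\begin{pmatrix}w&b\\a'&x_{ij}\end{pmatrix}$ and define
\begin{equation}\label{res}
e_{ij}(x)=x_{ij}+a'w'(n\Id-ww')^{-1}b.
\end{equation}
The second term is taken to be zero if $i=1$, $j=1$ or $\|w\|\ge\sqrt n$.

If $X$ has a density, its corners have norm strictly less than $\sqrt n$ almost surely. Apply Lemma \ref{pred} to $U$ with $k=i-1$ and $l=j-1$. The $(n-k)(n-l)$ entries of the matrix in that lemma are identically distributed by exchangeability, and the first of them is $e_{ij}(X)/\sqrt n$. Thus
\begin{equation}\label{sigma}
\E e_{ij}(X)^2=\sigma_{ij}^2:=\frac{n(n-i-j+2)}{(n-i+1)(n-j+1)}
=\Big(1+\frac{(i-1)(j-1)}{n(n-i-j+2)}\Big)^{-1},
\end{equation}
whatever the exchangeable law of $U$.

By \eqref{ibp}, $\E[(X_{pq}-\rho_{pq})e_{pq}(X)]=1$. The Cauchy-Schwarz inequality and \eqref{abs} give $(1+\theta(p,q))\sigma_{pq}^2\ge1$. This is \eqref{exact}.

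\subsection{The Fisher information under Haar measure}

For $m\ge0$, and in either order of $p$ and $q$, the density of $Z_n$ is proportional to
\begin{equation}\label{dens}
\det(\Id-z'z)^{(m-1)/2}\,{\bf 1}_{\{\|z\|<1\}};
\end{equation}
see \cite[Proposition 2.1]{DEL}. The following factorization is of the kind used for Hua-type integrals \cite{Ne}. We interpret ${\rm Beta}(\cdot,0)$ as the constant $1$.

\begin{lem}\label{haarlem}
Let $m\ge0$. Write $Z_n=\begin{pmatrix}w&b\\a'&y\end{pmatrix}$ with $y$ scalar, and set
$$u=(\Id-w'w)^{-1/2}a,\quad v=(\Id-ww')^{-1/2}b,\quad \alpha=1-|u|^2,\quad\beta=1-|v|^2,$$
$$t=\big(y+a'w'(\Id-ww')^{-1}b\big)/\sqrt{\alpha\beta}.$$
Then $w,u,v,t$ are independent, $t$ has density proportional to $(1-t^2)^{(m-1)/2}$ on $(-1,1)$, and
$$\alpha\sim{\rm Beta}\big(\tfrac{m+2}2,\tfrac{q-1}2\big),\qquad \beta\sim{\rm Beta}\big(\tfrac{m+2}2,\tfrac{p-1}2\big).$$
If $m\ge4$, then
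\begin{equation}\label{haarexact}
I(\cL(\sqrt nZ_n)|\gamma)=\frac{pq}4\cdot\frac{(m-1)(pq+p+q+3)+2(p+q+1)}{nm(m-3)}.
\end{equation}
\end{lem}

\begin{proof}
The matrix $\left(\begin{smallmatrix}\Id&z\\z'&\Id\end{smallmatrix}\right)$ has determinant $\det(\Id-z'z)$, and it is positive definite exactly when $\|z\|<1$. The Schur complement of its principal submatrix $\left(\begin{smallmatrix}\Id&w\\w'&\Id\end{smallmatrix}\right)$ has diagonal entries $\alpha,\beta$ and off-diagonal entry $t\sqrt{\alpha\beta}$. Hence
$$\det(\Id-z'z)=\det(\Id-w'w)\,\alpha\beta(1-t^2),$$
and $\|z\|<1$ means that $\|w\|,|u|,|v|,|t|$ are all less than $1$. The Jacobian of $(w,u,v,t)\mapsto z$ is $\det(\Id-w'w)\sqrt{\alpha\beta}$. So \eqref{dens} becomes
$$\det(\Id-w'w)^{(m+1)/2}\alpha^{m/2}\beta^{m/2}(1-t^2)^{(m-1)/2},$$
which proves the first assertion.

For $m\ge4$ the density vanishes continuously at the boundary. Differentiating it in $y$ gives, for $X=\sqrt nZ_n$,
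\begin{equation}\label{score}
X_{pq}-\rho_{pq}=\frac{(m-1)t}{(1-t^2)\sqrt{n\alpha\beta}}.
\end{equation}
Beta integrals give
$$\E\frac{t^2}{(1-t^2)^2}=\frac m{(m-1)(m-3)},\quad \E\frac1\alpha=\frac{n-p-1}m,\quad \E\frac1\beta=\frac{n-q-1}m.$$
By \eqref{abs},
$$1+\theta(p,q)=\frac{(m-1)(n-p-1)(n-q-1)}{nm(m-3)}.$$
Substituting $(n-p-1)(n-q-1)=n(m-2)+(p+1)(q+1)$ yields \eqref{haarexact}.
\end{proof}

\subsection{Lower bounds for bounded $q$}

In this subsection $U=U_n$ is any sequence of exchangeable matrices, and we do not require $q\le p$. Let $x_1,\dots,x_n\in\R^q$ be the rows, written as column vectors, of the first $q$ columns of $\sqrt n\,U$. Let $\cF_k$ be generated by $x_1,\dots,x_k$, and set
$$\Sigma_k=\frac1{n-k}\Big(n\Id-\sum_{i\le k}x_ix_i'\Big)=\frac1{n-k}\sum_{i>k}x_ix_i'.$$
Exchangeability gives
\begin{equation}\label{cov}
\E[x_{k+1}x_{k+1}'|\cF_k]=\Sigma_k,\qquad\E\Sigma_k=\Id.
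\end{equation}

\begin{lem}\label{rows}
If $q$ is fixed and $m\to\infty$, then
$$\theta(p,q)\ge(1-o(1))\frac{(p-1)(q+1)}{nm}.$$
\end{lem}

\begin{proof}
The right side tends to zero, so we may assume $\theta:=\theta(p,q)\to0$. Since $X$ has a density, $\Sigma_k$ is almost surely invertible for $k\le p$. For $0\le k<p$ put
$$y_k=\Sigma_k^{-1/2}x_{k+1},\qquad T_k=\E\tr\Sigma_k^{-1},\qquad M_k=\E\big[|y_k|^2\,y_k'\Sigma_k^{-1}y_k\big].$$
Let $r_k\in\R^q$ be the last row of the relative score of $(x_1,\dots,x_{k+1})$. Let $\zeta_k$ be the relative score of the conditional law of $y_k$ given $\cF_k$. A linear change of variables gives
$$x_{k+1}-r_k=\Sigma_k^{-1/2}(y_k-\zeta_k).$$
By \eqref{cov}, $\E[y_ky_k'|\cF_k]=\Id$, and then integration by parts gives $\E[\zeta_ky_k'|\cF_k]=0$. Taking squared norms and using \eqref{abs}, we get
\begin{equation}\label{split}
(T_k-q)+\E[\zeta_k'\Sigma_k^{-1}\zeta_k]=q\,\theta(k+1,q)\le q\theta.
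\end{equation}
Both terms on the left are nonnegative, because $T_k-q=\E\tr(\Sigma_k+\Sigma_k^{-1}-2\Id)$.

Take any sequence $k=k_n<p$. The first term in \eqref{split} shows that $\Sigma_k\to\Id$ in probability. The second then shows that $\E[|\zeta_k|^2|\cF_k]\to0$ in probability. By \eqref{lsi}, applied conditionally, $y_k$ converges in law to $N(0,\Id_q)$. Fatou's lemma gives $\liminf M_k\ge q(q+2)$. As $k_n$ was arbitrary,
\begin{equation}\label{unif}
T_k=q+o(1),\qquad M_k\ge q(q+2)-o(1)\qquad\text{uniformly in }k<p.
\end{equation}

Write $N=n-k$. Since $(N-1)\Sigma_{k+1}=\Sigma_k^{1/2}(N\Id-y_ky_k')\Sigma_k^{1/2}$, we have $|y_k|^2<N$ and
$$\tr\Sigma_{k+1}^{-1}=\frac{N-1}N\Big(\tr\Sigma_k^{-1}+\frac{y_k'\Sigma_k^{-1}y_k}{N-|y_k|^2}\Big).$$
Use $(N-|y_k|^2)^{-1}\ge N^{-1}+|y_k|^2N^{-2}$, then \eqref{unif} and $N\ge m$, to obtain
$$T_{k+1}-T_k\ge-\frac{T_k}{N^2}+\frac{N-1}{N^3}M_k\ge\frac{q(q+1)-o(1)}{N(N+1)}.$$
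Summing over $0\le k\le p-2$, with $T_0=q$, gives
$$q\theta\ge T_{p-1}-q\ge\frac{(q(q+1)-o(1))(p-1)}{(n+1)(n-p+2)}.\qedhere$$
\end{proof}

\begin{lem}\label{fixedlow}
If $p$ and $q$ are fixed, then $\liminf n^2\theta(p,q)\ge pq+p+q-3$.
\end{lem}

\begin{proof}
We may assume $\theta(p,q)=O(n^{-2})$, so that $X$ converges in law to $\gamma$. Write $x=x_p$, let $r$ be the last row of $\rho$, and let $\bar r=\E[r|x]$. Then $\E|\bar r|^2=q\theta(1,q)=O(n^{-2})$. Lemma \ref{rows}, applied to the $q\times1$ corner of $U'$, gives
\begin{equation}\label{firstrow}
\liminf n^2\E|\bar r|^2\ge2q(q-1).
\end{equation}
We test $r-\bar r$ against $\Delta x$, where
$$\Delta=\Sigma_{p-1}-\Id=\frac1{n-p+1}\sum_{i<p}(\Id-x_ix_i').$$
Put $T=\E\tr\Delta^2$. Fatou's lemma gives $\liminf n^2T\ge(p-1)q(q+1)$. By \eqref{ibp} and \eqref{cov},
$$\E[r'\Delta x]=T,\qquad \E|\Delta x|^2=\E\tr(\Delta^2\Sigma_{p-1})\le\frac n{n-p+1}T.$$
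Next, $\E[x_ix_i'|x]=(n\Id-xx')/(n-1)$ for $i<p$, whence
$$\E[\Delta x|x]=\frac{(p-1)(|x|^2-1)x}{(n-1)(n-p+1)}.$$
The variables $|x|^2$ have mean $q$ and converge in law to $\chi^2_q$, so they are uniformly integrable. They are also at most $n$, so $\E|x|^6=o(n^2)$. Thus $\E[\Delta x|x]$ is $o(1/n)$ in $L^2$, and $\E[\bar r'\Delta x]=o(n^{-2})$. It follows that
$$\E|r-\bar r|^2\ge2\E[(r-\bar r)'\Delta x]-\E|\Delta x|^2\ge(1-o(1))T-o(n^{-2}).$$
Finally, $q\theta(p,q)=\E|\bar r|^2+\E|r-\bar r|^2$. Combine this with \eqref{firstrow} and the identity $2(q-1)+(p-1)(q+1)=pq+p+q-3$.
\end{proof}

\subsection{A law that improves on Haar measure}

An entry of $\sqrt n\,\Gamma_n$ has fourth cumulant close to $-6/n$. We cancel it by using, with probability of order $1/n$, an orthogonal matrix whose entries have unequal variances.

\begin{lem}\label{fixedup}
If $p$ and $q$ are fixed, then
$$\limsup 4n^2I^*(n,p,q)\le pq(pq+p+q-3).$$
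\end{lem}

\begin{proof}
Fix $0<\delta<1/2$, and let $n_-=\lfloor n/2\rfloor$ and $n_+=n-n_-$. Let $H$ consist of the first $n_-$ rows of the orthogonal matrix
$$\Big(\sqrt{\tfrac2{n_++1}}\,\sin\tfrac{\pi ij}{n_++1}\Big)_{1\le i,j\le n_+}.$$
The entries of $H$ are $O(n^{-1/2})$, and those of $\Id-H'H$ are $O(n^{-1})$. The symmetric matrix
$$R=\begin{pmatrix}\delta\Id&\sqrt{1-\delta^2}\,H\\ \sqrt{1-\delta^2}\,H'&\Id-(1+\delta)H'H\end{pmatrix}$$
satisfies $R^2=\Id$ and $\tr R=n_+-n_-$. It differs entrywise from ${\rm diag}(\delta\Id_{n_-},-\delta\Id_{n_+})$ by $O(n^{-1/2})$.

Choose $n_\pm\times n$ matrices $Q_\pm$ with orthonormal rows and $Q_\pm'Q_\pm=(\Id\pm R)/2$, and independent Haar matrices $\Gamma_\pm\in O(n_\pm)$. Stack $\Gamma_+Q_+$ on $\Gamma_-Q_-$ and permute the rows and columns uniformly. This gives an exchangeable $V\in O(n)$. With $\kappa=2/\delta^2$, let $U$ equal $V$ with probability $\kappa/n$ and $\Gamma_n$ otherwise. The corner of $\sqrt n\,U$ has density
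$$w_n=(1-\kappa/n)f_n+(\kappa/n)h_n,$$
where $f_n$ and $h_n$ are the densities of the corners of $\sqrt n\,\Gamma_n$ and $\sqrt n\,V$.

By \eqref{dens}, uniformly for $|x|\le2\log n$, we have $f_n=(1+o(1))g$ and
\begin{equation}\label{local}
\nabla\log\frac{f_n}g=x-\frac{m-1}n\,x\Big(\Id-\frac{x'x}n\Big)^{-1}=\frac{F(x)}n+O\Big(\frac{(1+|x|)^5}{n^2}\Big),
\end{equation}
where $F(x)=(p+q+1)x-xx'x$.

To describe $h_n$, condition on the permutations. Let $\varepsilon_i=\pm1$ record the group from which row $i$ comes. Let $B$ be the list of selected columns, and set $\tau_j=1$ if the $j$-th of them is among the first $n_-$ and $\tau_j=-1$ otherwise. By polar decomposition, the two groups of rows of the corner are independent and distributed as $\sqrt{n_\pm}\,Z_\pm C_\pm^{1/2}$. Here $Z_\pm$ is a corner of $\Gamma_\pm$ and
$$C_\pm=\frac n{2n_\pm}(\Id\pm R_{B,B})={\rm diag}(1\pm\delta\tau_j)+O(n^{-1/2}).$$
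Let $g_{\varepsilon,\tau}$ be the density of independent centered normals with variances $1+\delta\varepsilon_i\tau_j$. Applying the estimates for $f_n$ to $Z_\pm$, we see that each conditional density $h$ satisfies
$$h=(1+o(1))g_{\varepsilon,\tau},\qquad\nabla\log h=\nabla\log g_{\varepsilon,\tau}+o(1),$$
uniformly in the permutations and in $|x|\le\log n$. The law of $(\varepsilon,\tau)$ tends to the uniform law. Put $v_\delta=2^{-p-q}\sum_{\varepsilon,\tau}g_{\varepsilon,\tau}/g$. On the ball $|x|\le\log n$ we then have $w_n\ge(1-o(1))g$ and
$$n\nabla(w_n/g)=F+\kappa\nabla v_\delta+o(1)(1+|x|)^5(1+v_\delta).$$
The function multiplying $o(1)$ lies in $L^2(\gamma)$, since all the variances are less than $2$.

Now $4I=\int|\nabla(w_n/g)|^2g^2/w_n$, and the integrand is convex in $w_n$. The part outside the ball is therefore at most an average of the corresponding integrals for $f_n$ and the conditional densities $h$. Their relative scores are bounded in $L^4$, by \eqref{score} and the beta laws in Lemma \ref{haarlem}. They give the outside of the ball probability $O(e^{-c\log^2n})$, since the entries of $\sqrt n\,\Gamma_n$ are uniformly subgaussian. By the Cauchy-Schwarz inequality this part is $o(n^{-2})$. Consequently,
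\begin{equation}\label{limsup}
\limsup4n^2I^*(n,p,q)\le\int|F+\kappa\nabla v_\delta|^2d\gamma.
\end{equation}

Let ${\rm He}_k$ be the monic Hermite polynomials. For $|s|<1$, the density of $N(0,1+s)$ relative to $N(0,1)$ is $\sum_k s^k{\rm He}_{2k}/(2^kk!)$, and each ${\rm He}_{2k}/(2^kk!)$ has Gaussian $L^2$ norm at most $1$. For uniform signs, the products $\varepsilon_i\tau_j$ are centered and pairwise uncorrelated. Hence
$$v_\delta=1+\frac{\delta^2}8\sum_{i,j}{\rm He}_4(x_{ij})+R_\delta,$$
where, by orthogonality,
$$\int|\nabla R_\delta|^2d\gamma\le\sum_{k\ge3}2k(k+1)^{pq}\delta^{2k}=O(\delta^6).$$
So $\kappa\,\partial_{ij}v_\delta\to{\rm He}_3(x_{ij})$ in $L^2(\gamma)$ as $\delta\to0$. On the other hand,
$$-F_{ij}-{\rm He}_3(x_{ij})=x_{ij}\sum_{k\ne i}(x_{kj}^2-1)+x_{ij}\sum_{l\ne j}(x_{il}^2-1)+\sum_{k\ne i,\,l\ne j}x_{il}x_{kl}x_{kj}.$$
The summands are orthogonal in $L^2(\gamma)$, so the squared norm is
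$$2(p-1)+2(q-1)+(p-1)(q-1)=pq+p+q-3.$$
Let $\delta\to0$ in \eqref{limsup} to finish the proof.
\end{proof}

\subsection{Conclusion of the proof}

We have proved \eqref{exact}, and \eqref{haar} follows from \eqref{haarexact}. For \eqref{opt}, passing to subsequences leaves three cases.
\begin{itemize}
\item If $q\to\infty$, the lower bound \eqref{exact} matches the upper bound \eqref{haar}.
\item If $q$ is fixed and $p\to\infty$, the lower bound in Lemma \ref{rows} matches \eqref{haar}.
\item If $p$ and $q$ are fixed, Lemmas \ref{fixedlow} and \ref{fixedup} match.
\end{itemize}
This proves Theorem \ref{main1}.

\section{Proofs of Theorems \ref{main2} and \ref{main3}}

In this section $c$ and $C$ denote positive absolute constants.

\subsection{The Kullback-Leibler divergence}

With the notation of \eqref{res} and \eqref{sigma}, let $\nu$ have density
$$\prod_{i\le p,\,j\le q}\frac1{\sqrt{2\pi}\,\sigma_{ij}}\exp\Big(-\frac{e_{ij}(x)^2}{2\sigma_{ij}^2}\Big).$$
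Integrating in reverse lexicographic order shows that $\nu$ is a probability. Let $U$ be exchangeable and suppose that $X$ has a density. By \eqref{sigma} and $\E X_{ij}^2=1$, the mean of $\log\frac{d\nu}{d\gamma}(X)$ is $-\sum\log\sigma_{ij}=K$. Therefore
\begin{equation}\label{pyth}
\KL(\cL(X)|\gamma)=K+\KL(\cL(X)|\nu)\ge K.
\end{equation}

It remains to bound the divergence under Haar measure. Let $\mathsf h$ denote differential entropy, and let $\mathsf h_{i,j}$ be the entropy of the $i\times j$ corner of $\sqrt n\,\Gamma_n$, with $\mathsf h_{i,j}=0$ if $ij=0$. Apply Lemma \ref{haarlem} with $(i,j)$ in place of $(p,q)$. Since $a$ and $b$ are independent given $w$,
$$\mathsf h_{i,j}-\mathsf h_{i-1,j}-\mathsf h_{i,j-1}+\mathsf h_{i-1,j-1}=\mathsf h(t)+\tfrac12\E\log(n\alpha\beta).$$
Also $\sigma_{ij}^2=n\,\E t^2\,\E\alpha\,\E\beta$ and $\KL(\cL(\sqrt nZ_n)|\gamma)=\frac{pq}2\log(2\pi e)-\mathsf h_{p,q}$. Thus $\KL(\cL(\sqrt nZ_n)|\gamma)-K$ is the sum over $(i,j)$ of
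\begin{equation}\label{gap}
\big[\tfrac12\log(2\pi e\E t^2)-\mathsf h(t)\big]+\tfrac12[\log\E\alpha-\E\log\alpha]+\tfrac12[\log\E\beta-\E\log\beta].
\end{equation}

Put $s=n-i-j+2\ge2$. The variable $t$ is distributed as an entry of $\Gamma_s$, and the first bracket is the divergence of $\sqrt s\,t$ from $N(0,1)$. It is finite for all $s\ge2$. By \eqref{lsi} and \eqref{haarexact} it is at most $3/(s(s-5))$ for $s\ge6$. For $\xi\sim{\rm Beta}(a,b)$, the trigamma bound $\psi_1(x)\le x^{-1}+x^{-2}$ gives
$$\log\E\xi-\E\log\xi=\int_a^{a+b}\Big(\psi_1(x)-\frac1x\Big)dx\le\frac b{a(a+b)}.$$
So \eqref{gap} is at most
\begin{equation}\label{gap2}
\frac C{s^2}+\frac{j-1}{s(n-i+1)}+\frac{i-1}{s(n-j+1)}.
\end{equation}

Since $n-i+1\ge q+1$, we have $(n-i+1)/s\le(q+1)/(q+2-j)$. Therefore
$$\sum_{j\le q}\frac1s\le\frac{Cq\log q}{n-i+1},\qquad\sum_{j\le q}\frac1{s^2}\le\frac{Cq^2}{(n-i+1)^2}.$$
Let $S=\sum_{i\le p}\frac{i-1}{n-i+1}$, so that $S\ge p^2/(4n)$. As $q\le\min(p,n-p)$,
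$$\sum_{i\le p}\frac q{(n-i+1)^2}\le\frac{pq}{n(n-p)}\le\frac{2p^2}{n^2}\le\frac{8S}n.$$
Together with $n-j+1\ge n/2$, these estimates bound the sum of \eqref{gap2} by $CSq\log q/n$. Finally,
$$K\ge\frac12\sum_{i,j}(1-\sigma_{ij}^2)=\frac S2\sum_{j\le q}\frac{j-1}{n-j+1}\ge\frac{Sq(q-1)}{4n}.$$
This proves Theorem \ref{main2}.

\subsection{The total variation distance}

If $pq=o(n)$, all three infima tend to zero by \eqref{haarexact} and \eqref{lsi}. The other assertions of Theorem \ref{main3} follow from \eqref{lsi} and the next lemma, because $q\ge pq/n$.

\begin{lem}
Let $1\le q\le p\le n$, $p\ge2$ and $\omega=pq/n$. For every exchangeable $U$,
$$\big(1-\TV(\cL(X)|\gamma)\big)^2\le1-\frac{cq^2}{1+cq^2}\Big(1-e^{-c\min(\omega,\omega^2)}\Big).$$
\end{lem}

\begin{proof}
Let $k=\lfloor p/2\rfloor$, so that $q\le p\le3k$. For a matrix with rows $x_i\in\R^q$, put $S=\sum_{i\le k}(x_ix_i'-\Id)$. Let $P$ be the spectral projection onto the positive eigenvalues of $S$, and define
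$$d=\tr P,\qquad T=\tr(PS),\qquad\eta=\min(q,T/n),\qquad\lambda=\frac{\min(\eta,1)}{12q},$$
$$z_i=\lambda(|Px_i|^2-d+\eta)\ge-\frac1{12},\qquad L=\prod_{i=k+1}^{2k}(1+z_i).$$

For the first $q$ columns of $\sqrt n\,U$, orthogonality gives $\sum_{i=k+1}^n|Px_i|^2=(n-k)d-T$. So the positive numbers $1+z_{k+1},\dots,1+z_n$ have average at most $1$. By Maclaurin's inequality, the average of their products over all $k$-element subsets is also at most $1$. Exchangeability yields $\E L(X)\le1$.

Under $\gamma$, given the first $k$ rows, the $z_i$ are independent with mean $\lambda\eta$ and second moment $\lambda^2(2d+\eta^2)\le\lambda\eta/4$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, we have $\E_\gamma L^{-1}\le\E_\gamma e^{-k\lambda\eta/2}$. The Cauchy-Schwarz inequality for the measure $\cL(X)\wedge\gamma$ now gives
\begin{equation}\label{tv}
\big(1-\TV(\cL(X)|\gamma)\big)^2\le\E L(X)\;\E_\gamma L^{-1}\le\E_\gamma e^{-k\lambda\eta/2}.
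\end{equation}

We bound $T$ from below under $\gamma$. The matrices $Y_i=x_ix_i'-\Id$ are independent and centered, with $\E Y_i^2=(q+1)\Id$ and $\E\tr Y_i^4\le Cq^4$. Using $\tr(Y_iY_jY_iY_j)\le\tr(Y_i^2Y_j^2)$, we get
$$\E\tr S^2=kq(q+1),\qquad\E\tr S^4\le Ckq^4+3k^2q(q+1)^2\le Ck^2q^3.$$
Since $\E\tr S=0$, H\"older's inequality gives
$$\E T=\tfrac12\E\tr\sqrt{S^2}\ge\frac{(\E\tr S^2)^{3/2}}{2(\E\tr S^4)^{1/2}}\ge c\sqrt{kq^3}.$$
The function $T$ is the maximum of $\tr(QS)$ over orthogonal projections $Q$. It is therefore locally Lipschitz, with $|\nabla T|^2\le4\sum_{i\le k}|x_i|^2$. The Gaussian Poincar\'e inequality gives ${\rm Var}\,T\le4kq$. By Cantelli's inequality, $T\ge\E T/2$ with probability at least $cq^2/(1+cq^2)$. On this event $\eta\ge c\sqrt{kq^3}/n$, because $\sqrt{kq}\le n$, and so
$$k\lambda\eta=\frac k{12q}\min(\eta^2,\eta)\ge c\min\Big(\frac{k^2q^2}{n^2},\frac{k\sqrt{kq}}n\Big)\ge c\min(\omega^2,\omega).$$
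Inserting this in \eqref{tv} proves the lemma.
\end{proof}

\begin{rmk}\label{one}
The problem is different if only one corner is prescribed. Suppose $\sqrt n-\sqrt p-\sqrt q\to\infty$, and let $\mu$ have density proportional to $\min\{1,(\sqrt n-\|x\|)_+\}^2g(x)$. The operator norm is $1$-Lipschitz, so
$$I(\mu|\gamma)\le\frac{\mathbb P(\|G_n\|>\sqrt n-1)}{\mathbb P(\|G_n\|\le\sqrt n-1)}.$$
This tends to zero, because $\mathbb P(\|G_n\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$ for $t\ge0$ \cite{DS}. Moreover, every $p\times q$ contraction $z$ is the corner of the orthogonal matrix
$$\begin{pmatrix}z&(\Id-zz')^{1/2}\\(\Id-z'z)^{1/2}&-z'\end{pmatrix}\oplus\Id_m.$$
Thus $\mu$ is the law of a corner of some $\sqrt n\,U$.
\end{rmk}

\begin{rmk}
Suppose $q\to\infty$ and $pq=O(n)$, so that $K=O(1)$. Let $U$ be exchangeable with $\KL(\cL(X)|\gamma)\le\KL^*+o(1)$. By \eqref{pyth} and Theorem \ref{main2}, both $\cL(X)$ and $\cL(\sqrt nZ_n)$ have divergence $o(1)$ from $\nu$. By the Pinsker inequality, their total variation distance tends to zero. In particular, when $q\to\infty$ and $pq\asymp n$, the Haar corner is asymptotically the only optimal law for the corner of an exchangeable matrix.
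\end{rmk}

\begin{rmk}
For $q\ge2$ and $m\ge4$, \eqref{exact} and \eqref{haarexact} show that $I^*$ is within absolute constant factors of $p^2q^2/(nm)$. We have not determined the sharp constant when $m$ stays bounded, nor the order of $I^*$ when $0\le m\le3$.
\end{rmk}

\end{document}
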